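\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Log-Star Law for the Coupling Window\\ in Spatially Coupled $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
How much can spatial coupling over $w$ positions achieve for random $K$-SAT? We answer this up to absolute constants, on open chains of length at least $w$, for two thresholds. One is the onset of non-trivial solutions of the distributional survey propagation equations. The other is the largest density reached by stable algorithms, a class that contains local algorithms and low-degree polynomials. For the flat window of Hassani, Macris and Urbanke, both are of order $2^K(w/K)\ln(K/w)$. For the best probability distribution of offsets on $w$ positions, both are of order $2^K\ln^{(w)}K/\ln^{(w-1)}K$, where $\ln^{(j)}$ is the $j$-fold logarithm. The two laws hold whenever $K/w$, respectively $\ln^{(w-1)}K$, exceeds an absolute constant. Thus, to reach a small fixed fraction of the satisfiability threshold, a flat window needs width $\Theta(K)$, whereas the optimal width is $\log^*K+O(1)$. The algorithmic lower bounds are attained by a polynomial-time algorithm that satisfies every constraint.
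\end{abstract}

\section{Introduction}\label{intro}

Random $K$-SAT formulas are satisfiable up to the constraint density $\alpha_s=2^K\ln2-O(K)$ \cite{AP}. Efficient search stops much earlier. The Fix algorithm of Coja-Oghlan reaches $(1-o_K(1))2^K\ln K/K$ \cite{Fix}, and Bresler and Huang showed that low-degree polynomials fail above a constant multiple of this density \cite{BH}. The cavity method places the first non-trivial solution of the Survey Propagation (SP) equations at the same scale \cite{MMZ}.

Hassani, Macris and Urbanke \cite{HMU} proposed to close this gap by {\it spatial coupling}, a construction from coding theory \cite{KRU}. Blocks of variables are arranged on a line, and each constraint draws its variables uniformly from $w$ consecutive blocks. They proved that a long chain has the same static threshold as the individual model. They also found, numerically and through large $K$ approximations, that its SP threshold tends to $\alpha_s$ as $w$ grows, and they suggested that algorithmic thresholds might follow. Unit clause propagation on such chains was then studied in \cite{thesis}, \cite{AHMU}; that work already points to densities of order $2^K$ for very wide windows.

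For $K=3,4$ the data of \cite{HMU} show almost complete saturation at $w=3$. The same paper observes that, at fixed $w$, the remaining gap grows with $K$. Our purpose is to find the size of this loss, and to decide how much of it can be avoided by a better construction. We allow each edge to choose its block independently from an {\it arbitrary} distribution on $w$ positions, which we call the {\it window}. Non-uniform windows are known to improve coupled codes of small width \cite{SAJ}.

We study the onset $\alpha_{\rm SP}$ of non-trivial SP solutions and the threshold $\alpha_{\rm alg}$ of {\it stable} algorithms, those whose output changes in a vanishing fraction of its coordinates when one constraint is redrawn (section \ref{setting}). Both are determined up to absolute constants, as long as the denominators below are large enough:
$$
\text{flat window: }\ 2^K\,\frac{\ln(K/w)}{K/w},\qquad\qquad
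\text{best window: }\ 2^K\,\frac{\ln^{(w)}K}{\ln^{(w-1)}K}.
$$
For $w=1$ both expressions reduce to $2^K\ln K/K$. A flat window of fixed width gains only a constant factor. In contrast, two well weighted positions give $2^K\ln\ln K/\ln K$, three give $2^K\ln\ln\ln K/\ln\ln K$, and so on. No window of bounded width keeps either threshold within a constant factor of $\alpha_s$ as $K\to+\infty$.

Here is the picture behind these laws. Assign the blocks from left to right. A constraint must be settled by the last block that it meets. If it has about $d$ literals there, the problem left in that block resembles random $d$-SAT, whose barrier is at $2^{-K}\alpha\approx\ln d/d$. For the flat window $d=K/w$. One can make $d$ much smaller by giving little weight to the last position. Then a fraction $e^{-d}$ of the constraints miss this position and end one block earlier. They are harmless if they have at most exponentially many (in $d$) literals in that block. So the weights may grow like a tower of exponentials, and they add up to $K$ after about $\log^*K$ positions.

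Section \ref{proofs} reduces the theorems to an obstruction and a construction. Their SP parts are proved in section \ref{sp}, for the exact distributional equations.

The obstruction to algorithms (section \ref{hard}) is an overlap gap argument \cite{GS}. From \cite{Wein}, \cite{BH} we borrow ladders of solutions, with steps measured by conditional entropy as in \cite{BH}. From Huang and Sellke \cite{HS} we borrow the idea of a correlation inequality along a reversible chain of instances. Applying \cite{BH} to the constraints at one position of a flat chain already gives an obstruction at $O(2^Kw\ln K/K)$, but this says nothing for $w\geq K/\ln K$. To remove the logarithm we let many positions share one ladder, and drop positions at its two ends as it grows.

The algorithm (section \ref{algo} and appendix \ref{A}) repairs violated clauses by flips that break no other clause, as Fix does. Clauses that cannot be repaired in this way are passed to a subcritical $2$-SAT formula.

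\section{General Setting}\label{setting}

\subsection{Coupled $K$-SAT ensemble $[N,K,\alpha,p,L]$}

A {\it window} of width $w$ is a probability vector $p=(p_0,\dots,p_{w-1})$. Its {\it weights} are $d_k=Kp_k$. At each position $z=1,\dots,L+w-1$ there is a block $V_z$ of $N$ Boolean variables. At each position $a=1,\dots,L$ there are $M=\lfloor\alpha N\rfloor$ independent constraints. A constraint at $a$ is a disjunction of $K$ independent literals. Each literal picks an offset $k$ with probability $p_k$, a uniform variable of $V_{a+k}$, and a uniform sign. The {\it flat} window $p_k=1/w$ gives the open chain of \cite{HMU}.

The {\it energy} of an assignment is the number of constraints it violates. Throughout, $L\geq w$. The notations $o(\cdot)$ and w.h.p.\ refer to $N\to+\infty$ with all other parameters fixed. We set
$$
\rho=2^{-K}\alpha,\qquad \phi(d)=\frac{\ln d}{d},\qquad \ln^{(0)}K=K,\qquad \ln^{(j+1)}K=\ln\ln^{(j)}K,
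$$
and $\log^*K=\min\{j:\ln^{(j)}K\leq1\}$.

\subsection{Survey propagation threshold}

We write the distributional SP equations of \cite{HMU} in entropic variables. The unknowns are the laws of random variables $\hat q_1,\dots,\hat q_L$ with values in $[0,\infty)$, and $\hat q_a=0$ for all other $a$. The equations are
\begin{equation}\label{sp1}
q_z^\pm=\sum_{k=0}^{w-1}\sum_{i=1}^{n_k^\pm}\hat q_{z-k}^{(\pm,i)},\qquad
r_z=\frac{e^{q_z^-}-1}{e^{q_z^-}+e^{q_z^+}-1},
\end{equation}
\begin{equation}\label{sp2}
\hat q_a\overset{\rm law}{=}-\ln\Bigl(1-\prod_{i=1}^{K-1}r^{(i)}_{a+k_i}\Bigr),\qquad 1\leq a\leq L.
\end{equation}
Here $n_k^\pm$ are ${\rm Poisson}(\alpha d_k/2)$, the $k_i$ have law $p$, superscripts in parentheses denote copies, and all these are independent. The trivial solution is $\hat q_a=0$ for all $a$.

\begin{Definition}[SP threshold]
$\alpha_{\rm SP}$ is the infimum of the densities at which \eqref{sp1}, \eqref{sp2} have a non-trivial solution.
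\end{Definition}

This is the bifurcation point described in \cite{HMU}. There it is located through the onset of a positive complexity; we make no statement about the sign of the complexity.

\subsection{Algorithmic threshold}

An algorithm is any map $\mathcal{A}(\Phi,\omega)$ from a formula $\Phi$ and an independent seed $\omega$ to an assignment. Let $\Phi'$ be obtained from $\Phi$ by redrawing one uniformly chosen constraint.

\begin{Definition}[Stable algorithms]\label{stable}
$\mathcal{A}$ is stable if the Hamming distance between $\mathcal{A}(\Phi,\omega)$ and $\mathcal{A}(\Phi',\omega)$ is $o(N)$ w.h.p. The threshold $\alpha_{\rm alg}$ is the supremum of the densities at which some stable algorithm reaches energy $o(N)$ w.h.p.
\end{Definition}

No limit is put on running time. A rule that decides each variable from a neighborhood of fixed radius is stable, and so is any fixed number of message passing iterations. If a vector $F(\Phi)$ of polynomials of degree $D$ has $\E\Vert F\Vert^2=O(N)$, the Efron-Stein decomposition gives $\E\Vert F(\Phi)-F(\Phi')\Vert^2=O(D)$. Hence its randomized rounding, as in \cite{HS}, is stable for $D=o(N)$.

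\subsection{Dependence of the thresholds on the window}

In what follows $d_*$ is a sufficiently large absolute constant.

\begin{Theorem}[Flat window]\label{flat}
Let $K/w\geq d_*$ and $L\geq w$. For the flat window,
$$
\tfrac1{50}\,2^K\phi(K/w)\ \leq\ \alpha_{\rm SP},\ \alpha_{\rm alg}\ \leq\ 60\cdot2^K\phi(K/w).
$$
\end{Theorem}

\begin{Theorem}[Best window]\label{best}
Let $\ell=\ln^{(w-1)}K\geq d_*$ and $L\geq w$. For every window of width $w$,
$$
\alpha_{\rm SP},\ \alpha_{\rm alg}\ \leq\ 240\cdot2^K\phi(\ell).
$$
For the tower window, given by $d_k=8\ln^{(k)}K$ for $1\leq k\leq w-1$ and $d_0=K-\sum_{k\geq1}d_k$,
$$
\alpha_{\rm SP},\ \alpha_{\rm alg}\ \geq\ \tfrac1{360}\,2^K\phi(\ell).
$$
\end{Theorem}

The proofs give somewhat more. Up to the lower bounds, a stable polynomial-time algorithm finds an assignment of energy {\it zero} w.h.p. From the upper bounds on, the probability that a stable algorithm reaches energy $o(N)$ tends to zero.

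\begin{Corollary}[Minimal width]\label{width}
Fix $\epsilon>0$ below a small absolute constant, and let $K$ be large enough in terms of $\epsilon$. For either threshold, the smallest width at which it is at least $\epsilon2^K$ equals
$$
\Theta\Bigl(\frac{\epsilon K}{\ln(1/\epsilon)}\Bigr)\quad\text{for flat windows},\qquad
\log^*K-\log^*(1/\epsilon)+O(1)\quad\text{for arbitrary ones}.
$$
The implied constants are absolute.
\end{Corollary}

\noindent{\bf Remark about the static threshold.} The window enters the interpolation of \cite{HMU} only through Jensen's inequality, so that argument applies to any $p$. In particular the chain has assignments of energy $o(N)$ for all $\alpha<\alpha_s$, and the failure of stable algorithms below $\alpha_s$ is not caused by a lack of solutions. The proofs do not use this fact.

\section{Proofs of theorems \ref{flat} and \ref{best}}\label{proofs}

A set $A$ of offsets is a {\it $(d,y)$-core} if $p(A)\geq1/2$, $p(A)^K=y$, and its elements can be listed so that the $i$-th one has weight at least $id$.

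\begin{Proposition}[Obstruction]\label{obstruction}
Let $d\geq6$ and assume one of the following.
\begin{itemize}
\item[(F)] The window is flat, $d=K/w$ and $y=1$. We then let $A$ be the set of all offsets.
\item[(C)] The window has a $(d,y)$-core $A$.
\end{itemize}
Let $\rho\geq60\phi(d)/y$. Then for every stable algorithm and every $\epsilon_N\to0$, the probability of reaching energy at most $\epsilon_NN$ tends to zero. If moreover $\rho\leq1$ and $K\geq d_*$, the SP equations have a non-trivial solution.
\end{Proposition}

\begin{Proposition}[Construction]\label{construction}
Suppose that $d_k\geq d\geq d_*$ for all $k$, and set
$$
\Gamma=\sum_{k=0}^{w-1}d_k\,e^{-d_{>k}/4},\qquad d_{>k}=\sum_{i>k}d_i .
$$
Let $\rho\leq\ln d/(40\Gamma)$. Then a stable polynomial-time algorithm finds a satisfying assignment w.h.p., and the SP equations have only the trivial solution.
\end{Proposition}

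These are proved in sections \ref{sp} to \ref{algo}. We first deduce the main results.

\subsection{Proof of theorem \ref{flat}}

Let $d=K/w$. The upper bounds are case (F) of proposition \ref{obstruction}, since $60\phi(d)\leq1$. The lower bounds follow from proposition \ref{construction} and $\Gamma\leq d/(1-e^{-d/4})\leq5d/4$.

\subsection{Proof of theorem \ref{best}}

\noindent{\it Lower bounds.} All weights of the tower window are at least $\ell$. The last term of $\Gamma$ is at most $8\ell$. For $k\leq w-2$ the $k$-th term is at most $d_ke^{-d_{k+1}/4}\leq8/\ln^{(k)}K$, and these terms sum to at most $1$. Hence $\Gamma\leq9\ell$, and proposition \ref{construction} applies with $d=\ell$.

\vskip0.15cm
\noindent{\it Upper bounds.} Since $240\phi(\ell)\leq1$, it suffices to find in any window a $(d,y)$-core with $d\geq6$ and $\phi(d)/y\leq4\phi(\ell)$.

Sort the weights as $d_{(1)}\leq\dots\leq d_{(w)}$, and let $S_i$ be the sum of the first $i$. Put $t_i=\ln^{(w-i)}K$, so that $t_1=\ell$, $t_w=K=S_w$ and $t_{i+1}=e^{t_i}\geq4t_i$. Let $j$ be the largest index with $S_j\leq t_j/4$, and $j=0$ if there is none. Then $j<w$, and $d_{(i)}\geq S_i/i\geq t_i/(4i)$ for all $i>j$.

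Take for $A$ the offsets of rank above $j$, and $d=t_{j+1}/(4(j+1))$. We have $d\geq 6$ and $p(A)\geq3/4$. Since $j+i\leq i(j+1)$ and $4^{i-1}\geq i^2$,
$$
d_{(j+i)}\geq\frac{4^{i-1}t_{j+1}}{4i(j+1)}\geq id .
$$
So $A$ is a core. If $j=0$, then $y=1$ and $\phi(d)=\phi(\ell/4)\leq4\phi(\ell)$. If $j\geq1$, then $y=(1-S_j/K)^K\geq e^{-2S_j}\geq e^{-t_j/2}$. Using $j+1\leq t_j$ and $t_j\geq\ell\geq d_*$, we get
$$
\frac{\phi(d)}y\leq4t_j^2e^{-t_j/2}\leq\frac4{t_j}\leq4\phi(\ell).
$$

\subsection{Proof of corollary \ref{width}}

The flat case follows from theorem \ref{flat}, because $\phi(d)=\Theta(\epsilon)$ with $d$ large means $d=\Theta(\epsilon^{-1}\ln(1/\epsilon))$. For arbitrary windows, theorem \ref{best} excludes every $w$ with $\ln^{(w-1)}K\geq\epsilon^{-2}$. Conversely, take the first $w$ with $\ell=\ln^{(w-1)}K\leq1/(360\epsilon)$. Then $\ell>\ln(1/(360\epsilon))\geq d_*$, and the tower window reaches $\epsilon2^K$.

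\section{Survey propagation for large $K$}\label{sp}

Given laws for the $\hat q_a$, define $q_z^\pm$ and $r_z$ by \eqref{sp1}, and set
$$
g_a=2^{K-1}\E[1-e^{-\hat q_a}],\qquad s_z=\sum_kd_kg_{z-k},\qquad f_z=2\E[r_z].
$$
The variables $q_z^\pm$ are i.i.d.\ compound Poisson, with $\E[e^{-q_z^\pm}]=e^{-\rho s_z}$. Exchanging them shows that $1-f_z=\E[(e^{q_z^+}+e^{q_z^-}-1)^{-1}]$. Since $e^{q^+}\leq e^{q^+}+e^{q^-}-1\leq e^{q^++q^-}$,
\begin{equation}\label{sandwich}
e^{-2\rho s_z}\leq1-f_z\leq e^{-\rho s_z}.
\end{equation}
After an update by \eqref{sp2}, the new value of $g_a$ is
\begin{equation}\label{newg}
\Bigl(\sum_kp_kf_{a+k}\Bigr)^{K-1}.
\end{equation}

\subsection{Uniqueness in proposition \ref{construction}}

Consider a solution. We prove $f_z\leq1/2$ by induction from the right end of the chain. Assume this at all positions beyond $z$. By \eqref{newg} and $K-1\geq K/2$,
$$
g_{z-k}\leq\exp\bigl(-d_{>k}/4-d(1-f_z)/2\bigr),\qquad\text{so}\qquad s_z\leq\Gamma e^{-d(1-f_z)/2}.
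$$
As $2\rho\Gamma\leq\frac12\ln d$, inequality \eqref{sandwich} first gives $1-f_z\geq d^{-1/2}$. Inserting this again gives $1-f_z\geq\exp(-e^{-\sqrt d/2}\ln d)\geq1/2$, which completes the induction.

Now $f=\max_zf_z\leq1/2$ satisfies $f\leq2\rho Kf^{K-1}$ by \eqref{sandwich} and \eqref{newg}. Since $\rho\leq1$ and $K$ is large, $f=0$ and the solution is trivial.

\subsection{Existence in proposition \ref{obstruction}}

Let $I=\{1,\dots,w\}$ in case (F) and $I=\{1\}$ in case (C). Let $\mathcal{C}$ be the set of $L$-tuples of laws such that
$$
\E[\hat q_a^2]\leq3^{-K}\ \text{ for all }a,\qquad g_a\geq y/2\ \text{ for }a\in I.
$$
This set is convex and weakly compact, and it contains the constant $\hat q_a=-\ln(1-2^{-K})$. The update \eqref{sp1}, \eqref{sp2} is weakly continuous. By the Schauder-Tychonoff fixed point theorem, it suffices to show that it maps $\mathcal{C}$ into itself.

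\vskip0.15cm
\noindent{\it Second moments.} The difference $\Delta=q_z^--q_z^+$ is centered, and $\E[\Delta^2]\leq\alpha K3^{-K}\leq K(2/3)^K$. We have
$$
r_z\leq(1+e^{-\Delta})^{-1}\leq\tfrac12+\tfrac14|\Delta|,\qquad-\ln(1-r_z)\leq\ln2+|\Delta| .
$$
For large $K$ this gives $\E[r_z^2]\leq0.3$ and $\E[\ln^2(1-r_z)]\leq1$. By convexity, $-\ln(1-tr)\leq-t\ln(1-r)$ for $t\in[0,1]$. Taking for $t$ the product of $K-2$ of the factors in \eqref{sp2}, we bound the new second moment by $0.3^{K-2}\leq3^{-K}$.

\vskip0.15cm
\noindent{\it First moments.} We use $\rho y/2\geq30\phi(d)$ in \eqref{sandwich}. In case (F), a block $z\leq2w-1$ lies in the window of $\min(z,2w-z)$ positions of $I$, so $1-f_z\leq d^{-30\min(z,2w-z)}$. In case (C), $1-f_{1+k}\leq d^{-30d_k/d}$ for $k\in A$. In both cases, for $a\in I$,
$$
\sum_{k\in A}d_k(1-f_{a+k})\leq2\sum_{i\geq1}i\,d^{1-30i}\leq\frac14 .
$$
Therefore \eqref{newg} is at least $(p(A)-\frac1{4K})^{K}\geq y(1-\frac1{2K})^K\geq y/2$, as required.

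\section{Failure of stable algorithms}\label{hard}

We prove the algorithmic part of proposition \ref{obstruction}. Suppose that a stable algorithm reaches energy at most $\epsilon_NN$ with probability at least $\pi>0$, for infinitely many $N$. We will use it to build, with probability $e^{-o(N)}$, a structure that exists only with probability $e^{-\Omega(N)}$. Set
$$
\Lambda=3\ln d,\qquad h=9\Lambda/d=27\phi(d).
$$

\subsection{A path of near solutions}

Choose $\eta=\eta_N\to0$, with $\eta\geq1/N$, such that the distance in definition \ref{stable} exceeds $\eta N$ with probability at most $\eta$. Put $\delta=\eta^{-1/2}/N$. Draw $\Phi_0$ from the ensemble, and obtain $\Phi_{t+1}$ from $\Phi_t$ by redrawing each constraint independently with probability $\delta$. Let $x(t)=\mathcal{A}(\Phi_t,\omega)$ and
$$
n_0=2^{K+1}w,\qquad T=n_0\lceil1/\delta\rceil=o(N).
$$
Call a step {\it good} if its two outputs have energy at most $\epsilon_NN$ in their respective formulas and are at distance at most $\eta^{1/3}N$. Call the path good if its first $T$ steps are good.

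\begin{Lemma}\label{path}
The path is good with probability at least $e^{-o(N)}$.
\end{Lemma}

\begin{proof}
W.h.p.\ a step redraws $O(\eta^{-1/2})$ constraints. Redrawing them one at a time in random order shows that the distance condition holds w.h.p. The chain is reversible with respect to the law $\mu$ of $\Phi_0$, and its kernel is positive semidefinite. So for fixed $\omega$ the probability of two consecutive successes is at least the square of the probability of one. Averaging over $\omega$, a step is good with probability at least $\pi^2-o(1)$.

The Blakley-Roy inequality \cite{BR} states that $\langle v,Q^Tv\rangle\geq\langle v,Qv\rangle^T$ for the $T$-th power of a symmetric matrix $Q$ and a unit vector $v$, when both have non-negative entries. For fixed $\omega$, apply it to $v=\sqrt\mu$ and the symmetrized kernel restricted to good steps. Jensen's inequality in $\omega$ then gives the lower bound $(\pi^2-o(1))^T$.
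\end{proof}

\subsection{Ladders}

The {\it blocks of position $a$} are the $V_{a+k}$ with $k\in A$. A {\it core constraint} is one whose offsets all lie in $A$, an event of probability $y$. The $K$ variables of a random core constraint are i.i.d. In case (F) the positions $1,\dots,w$ form a single {\it team}. In case (C) each of the $L$ positions is a team by itself.

A {\it ladder} for a team consists of a base assignment $x^0$ and {\it rungs} $x^1,\dots,x^n$. Each rung is an assignment to the blocks of the positions that are {\it active} when it is added. For a position $a$ of the team, consider $x^0$ and the rungs added while $a$ was active. Let $D_a$ be the expected number of distinct patterns in $\{0,1\}^K$ that they show on the variables of a random core constraint at $a$.

Initially the whole team is active. After each rung the active set is updated as follows.
\begin{itemize}
\item[(C)] The ladder is {\it complete} as soon as $D_a\geq d$.
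\item[(F)] The active set is an interval $I$. As long as a non-empty initial or final segment $J$ of $I$ has $\sum_{a\in J}D_a\geq d|J|$, remove one such segment by a fixed rule. The ladder is {\it complete} as soon as $|I|<w/2$.
\end{itemize}

Fix an incomplete ladder. Split each block of an active position into {\it classes}, two variables being in the same class if they agree in each of $x^0,\dots,x^n$. For an assignment $x$, let $e^{-\sigma_v}$ be the fraction of the class of $v$ on which $x$ takes the value $x_v$. Define
$$
H(x)=\frac1N\sum_v\sigma_v ,
$$
where $v$ runs over the blocks of the active positions. Each block contributes the conditional entropy of $x_v$ given the class of a uniform $v$. We use three standard properties.
\begin{enumerate}
\item $H(x^n)=0$, and changing $o(N)$ coordinates of $x$ changes $H(x)$ by $o(1)$.
\item For bounded $n$, at most $e^{h'N+o(N)}$ assignments of these blocks have $H(x)\leq h'$. Indeed, there are polynomially many choices for the numbers of ones in the classes, and each is shared by at most $e^{NH(x)}$ assignments.
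\item For $u>\ln2$, each block has at most $e^{-u}N$ variables with $\sigma_v\geq u$.
\end{enumerate}

\begin{Lemma}[Entropy creates patterns]\label{step}
If the ladder is incomplete and $H(x)\geq h$, then adding $x$ as a rung increases $\sum_aD_a$ by at least $1/2$.
\end{Lemma}

\begin{proof}
Let $a$ be active. Let $v_1,\dots,v_K$ be the variables of a random core constraint at $a$, and $S=\sum_i\sigma_{v_i}$. The increase $\Delta_a$ of $D_a$ is the probability that $x$ shows a new pattern. Condition on the classes of the $v_i$. This fixes the old patterns, and a pattern on which $S\geq u$ has conditional probability at most $e^{-u}$. Hence
\begin{equation}\label{new}
\Delta_a\geq\Prob(S\geq u)-D_ae^{-u}\qquad\text{for all }u>0 .
\end{equation}
Suppose that
\begin{equation}\label{trunc}
D_a<d\qquad\text{and}\qquad K\,\E[\min(\sigma_{v_1},\Lambda)]\geq4\Lambda .
\end{equation}
Since $e^{-t}\leq1-(1-e^{-1})t$ on $[0,1]$,
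$$
\Prob(S<\Lambda)\leq e\,\bigl(\E[e^{-\min(\sigma_{v_1}/\Lambda,1)}]\bigr)^K\leq e^{1-4(1-1/e)}<\tfrac14 .
$$
Thus \eqref{trunc} implies $\Delta_a\geq\frac34-de^{-\Lambda}\geq\frac12$.

\vskip0.15cm
\noindent\underline{Case (C)}: Let $h_i$ and $\tilde h_i$ be the averages of $\sigma_v$ and of $\min(\sigma_v,\Lambda)$ over the block of the $i$-th offset of the core. We have $\sigma_v\leq i\min(\sigma_v,\Lambda)+(\sigma_v-i\Lambda)_+$, so property 3 gives $h_i\leq i\tilde h_i+e^{-i\Lambda}$. Therefore
$$
K\,\E[\min(\sigma_{v_1},\Lambda)]\geq d\sum_ii\tilde h_i\geq d(h-2e^{-\Lambda})\geq4\Lambda ,
$$
and \eqref{trunc} holds.

\vskip0.15cm
\noindent\underline{Case (F)}: Write $I=[l,r]$, so that the relevant blocks are $l,\dots,r+w-1$. Let $\nu(u)N$ be the number of their variables with $\sigma_v\geq u$.

Assume first that $\nu(u)\leq e^{-u/3}$ for all $u\geq\Lambda$. Then
$$
\frac1N\sum_v\min(\sigma_v,\Lambda)\geq h-\int_\Lambda^\infty e^{-u/3}\,du=h-\frac3d\geq\frac{8\Lambda}d .
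$$
The windows of $l$ and $r$ together cover all relevant blocks, so one of them carries half of this sum. Also $D_l,D_r<d$, because neither end has been removed. So \eqref{trunc} holds for $a=l$ or $a=r$.

Otherwise there is $u\geq\Lambda$ with $\nu(u)>q$, where $q=e^{-u/3}\leq1/d$. Call $v$ {\it rare} if $\sigma_v\geq u$. By property 3 a block holds at most $q^3N$ rare variables, so $q<2wq^3$. The integer $j=\lfloor q^{-2}/4\rfloor$ therefore satisfies
$$
q^{-2}/8\leq j<w/2\leq|I| .
$$
The first $j$ positions of $I$ all contain the blocks $[l+j-1,\,l+w-1]$ in their windows. The last $j$ all contain the blocks $[r,\,r+w-j]$. These two intervals miss only $j-1$ relevant blocks at each end, and the missed blocks hold at most $2jq^3N\leq qN/2$ rare variables. So one of the intervals holds at least $qN/4$ rare variables. Let $J$ be the corresponding segment of $j$ positions.

For $a\in J$ we have $\Prob(S\geq u)\geq1-e^{-dq/4}\geq dq/5$. Since $J$ has not been removed, $\sum_{a\in J}D_a<dj$. Summing \eqref{new} over $J$ and using $d\geq6$,
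$$
\sum_{a\in J}\Delta_a\geq j\Bigl(\frac{dq}5-dq^3\Bigr)\geq\frac{jdq}6\geq\frac d{48q}\geq\frac12 . \qedhere
$$
\end{proof}

\subsection{The path contains complete ladders}

Give every team the base $x^0=x(0)$. As long as its ladder is incomplete, take as its next rung the first later output with $H(x(t))\geq h$. Since $D_a\leq2^K$, lemma \ref{step} shows that a ladder has at most $n_0$ rungs. On a good path every rung has $H\leq h+o(1)$, by property 1.

Let $t$ be the time of the latest rung (or $t=0$), condition on $\omega$ and $\Phi_0,\dots,\Phi_t$, and pick an active position $a$. Fix an assignment $x$ with $H(x)<h$. At time $t+\lceil1/\delta\rceil$, each of the $M$ constraints at $a$ is a redrawn core constraint violated by $x$ with probability at least $y2^{-K}/2$, independently. So $x$ violates at most $\epsilon_NN$ of them with probability at most $e^{-\rho yN/2+o(N)}$. By property 2 and $h<30\phi(d)\leq\rho y/2$, the probability that this happens for some such $x$ is $e^{-\Omega(N)}$.

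Outside of these events, a good path supplies each next rung within $\lceil1/\delta\rceil$ steps. With lemma \ref{path} we conclude:
\begin{equation}\label{lower}
\Prob(\text{the path is good and all ladders are complete by time }T)\geq e^{-o(N)} .
\end{equation}

\subsection{First moment}

Fix the number $n$ of rungs of each team and the times of these rungs. There are polynomially many choices. Set $b=2w$ in case (F) and $b=2$ in case (C). The base matters on at most $\sum_{\rm teams}b$ blocks; in case (C) this is because $L+w-1\leq2L$. By lemma \ref{step} and the definition of completeness, each team has
$$
\sum_aD_a\geq E,\qquad\text{where }E=\max(n/2,\ db/4).
$$
By property 2, the number of families of complete ladders with a common base, and with $h\leq H\leq h+o(1)$ at each rung, is at most
\begin{equation}\label{count}
\exp\Bigl(N\sum_{\rm teams}(b\ln2+nh)+o(N)\Bigr)\leq\exp\Bigl(N\sum_{\rm teams}57\phi(d)E+o(N)\Bigr).
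\end{equation}

Fix one family, and follow one of the $M$ constraints at a position $a$ of a team through time. Consider the base and the rungs added while $a$ was active. Say that the constraint {\it fails} if, at the time of one of these assignments, it is a core constraint violated by that assignment. Given its redrawing times, the constraint takes independent values on successive time intervals, and on each interval it has a set of values to avoid. Each pattern is violated by exactly one choice of signs, so the union of these sets has probability $y2^{-K}D_a$. Hence the constraint avoids failure with probability at most $\exp(-y2^{-K}D_a)$.

Different constraints are independent, and on a good path only $o(N)$ of them fail. For the fixed family this has probability at most $\exp(-N\sum_{\rm teams}\rho yE+o(N))$. Since $\rho y\geq60\phi(d)$, a union bound with \eqref{count} shows that the event in \eqref{lower} has probability $e^{-\Omega(N)}$. This contradiction finishes the proof of proposition \ref{obstruction}.

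\vskip0.25cm
\noindent{\bf Remark about other geometries.} In case (C) all estimates are made team by team, so $d$ and $y$ may depend on the team. The upper bound on $\alpha_{\rm alg}$ in theorem \ref{best} thus holds whenever each of the $L$ constraint positions has its own distribution, supported on any $w$ out of at most $2L$ blocks. Higher-dimensional or position-dependent couplings of this kind cannot improve it.

\section{A repair algorithm}\label{algo}

It remains to prove the algorithmic part of proposition \ref{construction}. We first treat a single block.

\subsection{Formulas with mixed clause lengths}

\begin{Lemma}\label{mixed}
Let $m$ exceed an absolute constant, and $\beta=\frac12\ln m$. On $N$ variables take, independently for $m+2\leq j\leq K$, a ${\rm Poisson}(2^j\rho_jN)$ number of uniformly random clauses of length $j$. If $4\sum_jj\rho_j\leq\beta$, the procedure below satisfies all clauses w.h.p.
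\end{Lemma}

The last two literals of a clause are its {\it spare pair}, and the disjunction of the others is its {\it body}. A variable is {\it fresh} or {\it used}. A clause is {\it hidden}, {\it broken}, {\it guarded} by some variable, {\it waiting}, or {\it retired}. The spare pairs of the retired clauses are the edges of a multigraph $G$ on the $N$ variables. Start from the all-zero assignment, with all variables fresh and all clauses hidden, and repeat the following round.

\begin{enumerate}
\item {\it Expose.} Every hidden clause with a false body becomes broken.
\item {\it Sweep.} For $v=1,\dots,N$, {\it test} $v$ if it is fresh and occurs in the body of a broken clause. A tested variable becomes used. If flipping it would falsify the bodies of some hidden clauses, it keeps its value and these clauses become guarded by $v$. Otherwise it is flipped, and the broken clauses with $v$ in their body become guarded by $v$. After the sweep, all clauses still broken become waiting.
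\item {\it Retire.} If no clause is waiting, stop. Otherwise retire all waiting clauses. The endpoints of the new edges of $G$ become used, and the clauses they guard become waiting for the next round. In each component of $G$ with a new edge, match the edges to distinct endpoints by a fixed rule, and set each matched variable so as to satisfy its clause. If there is no such matching, leave the component unchanged.
\end{enumerate}

A guard satisfies its clauses and keeps its value as long as it guards them. A sweep never falsifies a hidden body and never flips an endpoint of an edge of $G$. The matching exists in every component with at most one cycle. If all components are of this kind, every clause is satisfied when the procedure stops. Each round but the last retires a clause, so the running time is polynomial.

\begin{proof}[Proof of lemma \ref{mixed}]
Reveal a body when its clause ceases to be hidden, and a spare pair when its clause retires. Given the past, the hidden bodies form the original Poisson process restricted to the bodies that are true under all assignments examined so far. The unrevealed spare pairs are i.i.d.\ and uniform.

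In the original process, the clauses of length $j$ whose body is false under a given assignment have intensity $4\rho_jN$, and their variables are uniform. Those with a given variable in the body have total intensity at most $\beta$. So a test reveals at most $\beta$ clauses on average, and it refuses the flip with probability at most $\lambda=1-e^{-\beta}$.

Let $U$ count the used variables, and let $B,P,W,R$ count the broken, guarded, waiting and retired clauses. Let $Y=\sum_{c\text{ broken}}\lambda^{{\rm fr}(c)}$, where ${\rm fr}(c)$ is the number of distinct fresh variables in the body of $c$. Set
$$
\gamma=1+(1+\beta)e^\beta,\qquad\kappa=2(3+4\beta\gamma),\qquad\theta=e^{-\sqrt m/3},
$$
$$
\Psi=U+P+R+\gamma B+\kappa(W+Y).
$$
For large $m$ we have $4\beta\theta\leq1/4$. If at least half of the variables are fresh, a body with at least $m-1$ uniform variables has
\begin{equation}\label{theta}
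\E[\lambda^{{\rm fr}(c)}]\leq(1-e^{-\beta}/2)^{m-1}+o(1)\leq\theta .
\end{equation}
After the first exposure, therefore, $\E[\Psi]\leq(\beta N/m)(\gamma+\kappa\theta)\leq N/20$ for large $m$.

Call $G$ {\it typical} if each component has at most one cycle and at most $\ln^2N$ vertices, and the squared component sizes sum to at most $2N$. We halt the analysis if $\Psi>N/8$, if $G$ is not typical, or if a variable lies in more than $\ln N$ revealed bodies. The last event has probability $o(1)$. So has the second: $G$ then consists of an initial part of a sequence of $N/8$ i.i.d.\ uniform edges. Such a subcritical graph has w.h.p.\ only tree and unicyclic components of size $O(\ln N)$, and its squared component sizes sum to $(4/3+o(1))N$ \cite{JLR}, \cite{JL}. We now check that $\Psi$ has non-positive drift until the analysis halts.

\vskip0.15cm
\noindent{\it A test of $v$.} The terms of $Y$ that involve $v$ disappear if $v$ is flipped, and are divided by $\lambda$ otherwise. So $Y$ does not increase on average. A flip turns at least one broken clause into a guarded one. The drift of $\Psi$ is thus at most $1+\beta-e^{-\beta}(\gamma-1)=0$.

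\vskip0.15cm
\noindent{\it The end of a sweep.} A clause that is still broken has ${\rm fr}(c)=0$. When it becomes waiting, $W+Y$ is unchanged and $\Psi$ decreases.

\vskip0.15cm
\noindent{\it A retirement and the next exposure.} Each retired clause removes $\kappa$ from $\Psi$ and adds at most $3$ to $U+R$. Its two uniform endpoints guard at most $2P/N\leq1/4$ clauses on average. Their former components have total size at most $4$ on average, and only variables of such components change value.

Every newly broken body contains a changed variable, and more than half of the variables are still fresh. By \eqref{theta}, each changed variable adds on average at most $\beta$ to $B$ and $\beta\theta$ to $Y$. The drift per retired clause is at most
$$
-\kappa+3+\kappa/4+4\beta(\gamma+\kappa\theta)\leq0 .
$$

There are at most $N$ tests and $N/8$ retired clauses. Each contributes $O(\ln^4N)$ to the conditional variance of the upper bounds just used for the increments, and the first exposure has variance $O(N)$. By Doob's $L^2$ inequality, w.h.p.\ $\Psi\leq N/20+o(N)$ throughout. So w.h.p.\ the analysis never halts, $G$ stays typical, and the output satisfies all clauses.
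\end{proof}

We record one more consequence. Before the analysis halts, retiring $W$ clauses leads on average to at most $(\frac14+4\beta\theta)W\leq W/2$ retirements in the next round, and to at most $(4+4\beta)W$ flips in between. Hence, on an event of probability $1-o(1)$,
\begin{equation}\label{late}
\text{the expected number of flips after round }t\text{ is }O(2^{-t}N).
\end{equation}

\subsection{Solving the chain}

Using the seed, add independent constraints so that each position has a ${\rm Poisson}(2\alpha N)$ number of them. This is possible w.h.p. Let $m=\lfloor d/6\rfloor-2$. The {\it home} of a constraint is the last block in which it has at least $m+2$ literals. It exists because $K\geq wd$. Delete all literals beyond the home.

We assign the blocks from left to right. At block $z$, take the constraints with home $z$ whose earlier literals are all false, keep their literals in $V_z$, and run the above procedure. If it succeeds in every block, the original formula is satisfied.

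The earlier blocks were assigned using only constraints with earlier homes, and these are independent of the constraints with home $z$. A constraint with $j$ literals at home and $i$ deleted literals is kept with probability $2^{-(K-j-i)}$. So the formula on $V_z$ has the form required by lemma \ref{mixed}. If $n_0,\dots,n_{w-1}$ denote the multinomial numbers of literals at the different offsets, then
$$
\sum_jj\rho_j\leq2\rho\sum_k\E\Bigl[n_k\prod_{i>k}2^{n_i}\mathbf{1}(n_i<m+2)\Bigr].
$$
Now $2^{n_i}\mathbf{1}(n_i<m+2)\leq4^{d/6}2^{-n_i}\leq e^{d_i/4}2^{-n_i}$, and
$$
\E\Bigl[n_k\prod_{i>k}2^{-n_i}\Bigr]=d_k\Bigl(1-\frac{d_{>k}}{2K}\Bigr)^{K-1}\leq2d_ke^{-d_{>k}/2}.
$$
It follows that
$$
4\sum_jj\rho_j\leq16\rho\Gamma\leq\tfrac25\ln d\leq\tfrac12\ln m .
$$
Lemma \ref{mixed} applies to each of the finitely many blocks, so the algorithm succeeds w.h.p. Its stability is verified in appendix \ref{A}. This completes the proof of proposition \ref{construction}.

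\section{Conclusion}

At large $K$, the shape of the coupling window matters much more than its width. The flat window must be of size proportional to $K$ before the SP threshold or the threshold of stable algorithms comes within a constant factor of $\alpha_s$. A tower of weights does the same with $\log^*K+O(1)$ positions, and no distribution of offsets saves more than a bounded number of them.

Our bounds concern orders of magnitude. They are compatible with the numerical results of \cite{HMU} for small $K$, and with saturation as $w\to+\infty$ at fixed $K$. The obstruction is proved for stable algorithms, not for all polynomial-time algorithms, and it uses the independence of the $K$ offsets of a constraint. We do not know whether $\log^*K+O_\epsilon(1)$ positions suffice to reach $(1-\epsilon)\alpha_s$, nor whether the dynamical threshold obeys the same two laws.

\appendix

\section{Stability of the repair algorithm}\label{A}

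Run the algorithm on $\Phi$ and $\Phi'$ with the same added constraints, treating the rounds after a stop as idle. In the union of the two factor graphs, call a node {\it discrepant} if its presence, value, status or guard differs between the runs. The squared degrees of this graph sum to $O(N)$ w.h.p. By the Cauchy-Schwarz inequality, any set of $o(N)$ nodes then has only $o(N)$ nodes within any fixed distance.

Suppose that the two formulas handed to block $z$ differ in $o(N)$ clauses w.h.p. We check that each step of a round keeps the number of discrepant nodes $o(N)$ w.h.p. Fix an integer $s$.

\vskip0.15cm
\noindent{\it Expose.} A new discrepancy is adjacent to an old one.

\vskip0.15cm
\noindent{\it Sweep.} The action at $v$ depends only on the current state within distance two of $v$. It can differ between the runs only if there was a discrepancy there before the sweep, or if the action differed at a smaller variable sharing a constraint with $v$. So discrepancies travel along paths of variables with increasing indices, and a shortest such path uses distinct constraints. The expected number of these paths with $s$ steps is at most
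$$
\frac{N^{s+1}}{(s+1)!}\Bigl(\frac CN\Bigr)^s=\frac{C^sN}{(s+1)!},
$$
where $C$ does not depend on $N$ or $s$. Apart from their endpoints, every variable at which the action differs is within distance $2s+2$ of an old discrepancy.

\vskip0.15cm
\noindent{\it Retire.} When $G$ is typical, its components with more than $s$ vertices contain at most $2N/s$ variables. Apart from these variables in the two runs, every new discrepancy is within distance $O(s)$ of an old one.

\vskip0.15cm
Letting $N\to+\infty$ and then $s\to+\infty$ proves the claim for each step, and hence for any fixed number $t$ of rounds. By \eqref{late} and Markov's inequality, letting $t\to+\infty$ shows that the final assignments of $V_z$ differ in $o(N)$ coordinates w.h.p. If this holds for all blocks up to $z$, the two formulas handed to block $z+1$ differ in $o(N)$ clauses. Induction on $z$ proves stability.

\end{document}
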